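# Homogeneity of multinomial populations when a large number of groups follow a few unknown patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two categorical variables with $d$ categories are compared in each of $k$ groups, with $n\ge 4$ observations of each variable per group. Suppose that the pairs of probability vectors take at most $J\ge2$ distinct values, and that neither these patterns nor their assignment to the groups is known. We study the smallest average $\ell_1$ distance $\varepsilon^*$ that a homogeneity test can detect. For $k\ge Jd^2\log n$ we prove that, up to constants depending only on the error probabilities,
$$
(\varepsilon^*)^4\asymp\frac{d}{kn^2}\left[1+\frac1{n^2}\min\left\{J,\ \frac{d\log J}{\log(2+d/n)},\ dn\right\}\right].
$$
For bounded $n$, and with no condition on $k$, we obtain $(\varepsilon^*)^4\asymp\min\{1,\,d\min(J,d)/k\}$. The tests attaining these bounds keep their level in finite samples and do not use $J$. In contrast, for fixed $n$ and $k\to\infty$, the tests of Alba-Fernández, Jiménez-Gamero and Ariza-López need a factor of order at least $d$ in place of the square bracket, even with a single pattern.

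## 1 Introduction

### 1.1 Motivation

Consider independent vectors of counts
$$
\boldsymbol N_{ir}\sim\mathcal M(n;\boldsymbol\pi_{ir}),\qquad i=1,2,\quad 1\le r\le k,
$$
with $d\ge2$ categories, where $i$ labels the population and $r$ the group. The hypothesis of interest is
$$
H_0:\ \boldsymbol\pi_{1r}=\boldsymbol\pi_{2r},\qquad 1\le r\le k .
$$
Alba-Fernández, Jiménez-Gamero and Ariza-López [1] proposed three tests of $H_0$ that are valid as $k\to\infty$, even if $n$ stays bounded. Their statistic adds unbiased estimators of the squared Euclidean distances, without the weights of the chi-square statistic.

In the power study of [1], each pair $(\boldsymbol\pi_{1r},\boldsymbol\pi_{2r})$ is drawn from a list of 5, 6 or 25 possibilities. Pooling the groups usually does better than the tests of [1] when all the differences follow one pattern, and worse as soon as they follow two. This suggests a question: how much can be gained when there are few patterns, if one does not know which groups share them?

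Call each distinct value of $(\boldsymbol\pi_{1r},\boldsymbol\pi_{2r})$ a *pattern*, and let $\mathcal P_J$ be the set of arrays $(\boldsymbol\pi_{ir})$ with at most $J$ patterns. We measure departures from $H_0$ by
$$
\Delta=\frac1k\sum_{r=1}^k\|\boldsymbol\pi_{1r}-\boldsymbol\pi_{2r}\|_1 ,
$$
which is twice the average total variation distance and so has the same meaning for every $d$.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Say that $\varepsilon\in(0,2]$ is *detectable* if some test has level $\alpha$ at the null arrays of $\mathcal P_J$ and power at least $1-\beta$ at every array of $\mathcal P_J$ with $\Delta\ge\varepsilon$. The *minimax separation* $\varepsilon^*$ is the infimum of the detectable values, with $\varepsilon^*=2$ if there are none. Put
$$
R=R(d,n,J)=1+\frac1{n^2}\min\left\{J,\ \frac{d\log J}{\log(2+d/n)},\ dn\right\}.\tag{1}
$$
Our main result is that, for $J\ge2$ and $n\ge4$,
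$$
(\varepsilon^*)^4\asymp\frac{dR}{kn^2}\qquad\text{if } k\ge Jd^2\log n,\tag{2}
$$
$$
(\varepsilon^*)^4\asymp\min\left\{1,\frac{d\min(J,d)}{k}\right\}\qquad\text{for all $k$, if $n$ is bounded.}\tag{3}
$$

### 1.2 Related work

The two extreme cases are understood. For $J=1$ the groups can be pooled, and Chan et al. [5] showed that the required sample size is of order $\max\{d^{2/3}\varepsilon^{-4/3},d^{1/2}\varepsilon^{-2}\}$. With no restriction on the array, the pair (group, category) can be regarded as one variable with $kd$ values. The same formula, with $kn$ observations, then corresponds to $R=1+d/n$. To our knowledge, the dependence on $J$ in (1)–(3) has not been obtained before.

Tests for collections of distributions were studied in [6, 11]. With few observations per distribution, [2] assumes that all of them deviate from a common reference in the same directions, and [7] tests properties of their average. Recovering a hidden partition into two types is treated in [10], and estimating a finite mixture of discrete product laws in [13]. For $J=2$, the rate (2) is the multinomial counterpart of the detection rate for a two-component Gaussian mixture [16].

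Several of our tools come from earlier work.

- Reducing the influence of frequent categories by means of a preliminary sample is the idea of Diakonikolas and Kane [6].
- Our statistic is a paired $U$-statistic, as in [8]. Its weights in Test B are a posterior version of the $2/3$-power weights of [14].
- The information bound in Lemma 2 is standard, see [17].
- The lower bound uses sign perturbations [12], the masking of rare categories by frequent ones [4, 15], and the second moment method [9] as it is applied to planted clusters [3].

The new steps are the risk bound in Lemma 2, and a construction that achieves the masking with only $J$ patterns and matches that bound.

### 1.3 Outline

Section 2 examines the tests of [1]. Section 3 constructs two weighted tests, Section 4 describes the lower bound, and Section 5 concludes. Formal statements and proofs are in the Appendix.

We use the following notation. The indicator vector of the $s$th observation from population $i$ in group $r$ is $\boldsymbol\zeta_{irs}\in\{0,1\}^d$. If only the counts are recorded, the observations are put in random order. We write
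$$
\boldsymbol\mu_r=(\boldsymbol\pi_{1r}+\boldsymbol\pi_{2r})/2,\qquad \boldsymbol\delta_r=\boldsymbol\pi_{1r}-\boldsymbol\pi_{2r},\qquad \Sigma_{\boldsymbol\pi}=\operatorname{diag}(\boldsymbol\pi)-\boldsymbol\pi\boldsymbol\pi^\top .
$$
The Euclidean norm is $\|\cdot\|$, the standard normal distribution function is $\Phi$, and $\Phi(z_{1-\alpha})=1-\alpha$. We set $0/0=0$. The positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $\alpha$ and $\beta$. When $n$ or $J$ is assumed bounded, they may also depend on the bound.

## 2 The tests based on the Euclidean distance

The statistic of [1] is $T_U=k^{-1/2}\sum_rT_{U_r}$, where $T_{U_r}$ is the two-sample $U$-statistic with mean $\|\boldsymbol\delta_r\|^2$. It is bounded and, with $\Sigma_i=\Sigma_{\boldsymbol\pi_{ir}}$,
$$
\operatorname{var}(T_{U_r})=\frac4n\boldsymbol\delta_r^\top(\Sigma_1+\Sigma_2)\boldsymbol\delta_r+\frac{2\operatorname{tr}\Sigma_1^2+2\operatorname{tr}\Sigma_2^2}{n(n-1)}+\frac{4\operatorname{tr}(\Sigma_1\Sigma_2)}{n^2}.\tag{4}
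$$
Tests 1–3 of [1] reject when $T_U$ is at least $z_{1-\alpha}$ estimated standard deviations. Their variance estimators drop the first term of (4) and replace each trace by an average of terms
$$
\tfrac14\{(\boldsymbol\zeta-\boldsymbol\zeta')^\top(\boldsymbol\zeta''-\boldsymbol\zeta''')\}^2\tag{5}
$$
over quadruples of distinct observations of the group. The three tests differ only in the quadruples used.

Two frequent categories suffice to make (4) of order $n^{-2}$. An $\ell_1$ difference $\varepsilon$ spread over the other categories adds only about $\varepsilon^2/d$ to the mean. Theorem 1 shows that, as a result, for fixed $n$ and $k\to\infty$, these tests need
$$
\varepsilon^4\ge c\,\frac{d^2}{kn^2},
$$
even when $J=1$. In the scale of (2), they behave as if $R$ were at least of order $d$.

## 3 The new tests

Reserve $m\ge2$ observations from each population in each group, and put $\boldsymbol Y_{rs}=\boldsymbol\zeta_{1rs}-\boldsymbol\zeta_{2rs}$ for $1\le s\le m$. From the remaining data, compute probability vectors $\boldsymbol b_1,\dots,\boldsymbol b_k$ with positive entries. Define
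$$
h_{rss'}=\sum_{j=1}^d\frac{Y_{rsj}Y_{rs'j}}{b_{rj}},\qquad T=\sum_{r=1}^k\sum_{s<s'}h_{rss'},\qquad \widehat V=\sum_{r=1}^k\sum_{s<s'}h_{rss'}^2 ,
$$
and reject $H_0$ when
$$
T>\sqrt{\widehat V/\alpha}.\tag{6}
$$
Lemma 1 shows that this test has level $\alpha$ at every null array, and that its power is governed by the loss
$$
\bar{\mathcal L}=\frac1{kd}\sum_{r=1}^k\sum_{j=1}^dE\left(\frac{\mu_{rj}^2}{b_{rj}^2}\right).\tag{7}
$$
We give two choices of weights. Both use draws from $\boldsymbol\mu_r$. Such a draw is obtained by taking one unused observation from each population of group $r$ and selecting one of the two with a fair coin.

### 3.1 Test A

Take one draw from each $\boldsymbol\mu_r$, and let $N_j$ be the number of these draws that fall in category $j$. Test A is (6) with $m=n-1$ and the same weights in all groups,
$$
b_{rj}=\frac12\left(\frac{N_j}k+\frac1d\right).
$$

### 3.2 Test B

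For larger $n$, part of the sample of a group can be used to guess its pattern. Let $n\ge8$ and $\ell=\lfloor n/4\rfloor$. A *rule* $b$ assigns a probability vector $\boldsymbol b(z)$ to each $z\in\{1,\dots,d\}^\ell$.

Let $G$ be a finitely supported law on probability vectors. Let $\boldsymbol\mu\sim G$, and let $Z$ consist of $\ell$ independent draws from $\boldsymbol\mu$. The risk of a rule is
$$
\mathcal L(G,b)=\frac1d\,E\sum_{j=1}^d\frac{\mu_j^2}{b_j(Z)^2}.
$$
With $G$ we associate the rule
$$
b^G_j(z)=\frac12\left(\frac{v_j(z)^{1/3}}{\sum_lv_l(z)^{1/3}}+\frac1d\right),\qquad v_j(z)=E(\mu_j^2\mid Z=z),
$$
taking $b_j^G(z)=1/d$ if $z$ has probability zero.

Put $J_0=\lfloor k/(d^2\log n)\rfloor$, assumed positive. Consider the laws $G$ with at most $J_0$ atoms whose masses are multiples of $1/(2J_0)$ and whose atoms have entries that are multiples of $1/\{(n+1)d\}$. Let $\mathcal B$ be the finite set of their rules $b^G$.

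From each $\boldsymbol\mu_r$ take $\ell+2$ draws $W_{r1},\dots,W_{r,\ell+2}$, and a further vector $Z_r$ of $\ell$ draws. Let $\hat b$ minimize
$$
\widehat{\mathcal L}(b)=\frac1k\sum_{r=1}^k\frac{\mathbb 1(W_{r1}=W_{r2})}{d\,\{b_{W_{r1}}(W_{r3},\dots,W_{r,\ell+2})\}^2}\tag{8}
$$
over $\mathcal B$. Test B is (6) with $\boldsymbol b_r=\hat{\boldsymbol b}(Z_r)$ and $m=n-2\ell-2\ge n/4$.

### 3.3 Power of the tests

Consider an array in $\mathcal P_J$. If $k\ge d$, Test A has power at least $1-\beta$ when $\Delta^4\ge Cd\min(J,d)/(kn^2)$ (Theorem 2). If $k\ge Jd^2\log n$, Test B has that power when $\Delta^4\ge CdR/(kn^2)$ (Theorem 3). Neither test uses $J$.

Test A is simple to compute. Test B involves an exhaustive search, and its purpose is to show what is attainable.

## 4 The lower bound

Theorem 4 states that, for all $k$, $J\ge2$ and $n\ge4$,
$$
(\varepsilon^*)^4\ge\frac c{n^2}\min\left\{1,\frac{dR}k\right\}.
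$$
Together with Section 3, this gives (2) and (3).

The construction has to hide two kinds of evidence. The first comes from comparing different groups with the same pattern. It is diluted by spreading the differences over many random directions. The second comes from a category that appears twice in one group. It is masked by *decoy* groups, in which the two populations agree but a small block of categories has an extra mass of order $1/n$. A decoy is hard to recognize from $2n$ observations, and it can produce many more repetitions in that block.

Table 1 shows the resulting regimes. Up to $n^2$ patterns cost no more than two. Between $n^2$ and $d$ patterns, $(\varepsilon^*)^4$ decreases as $n^{-4}$. The rate $n^{-3}$ of the unrestricted problem is reached only with exponentially many patterns.

| Number of patterns | Order of $R$ | Order of $k(\varepsilon^*)^4$ |
|---|---|---|
| $2\le J\le n^2$ | $1$ | $d/n^2$ |
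| $n^2\le J\le d$ | $J/n^2$ | $dJ/n^4$ |
| $d\le J\le d^{\,n}$ | $d\log J/(n^2\log d)$ | $d^2\log J/(n^4\log d)$ |
| $J\ge d^{\,n}$ | $d/n$ | $d^2/n^3$ |

*Table 1: The minimax separation for $d\ge n^2$, $n\ge4$ and $k\ge Jd^2\log n$.*

## 5 Conclusions

In the range of (2), the number of groups needed to detect a given $\ell_1$ separation is proportional to $dR/n^2$. The tests of [1] need at least order $d^2/n^2$ in the asymptotic setting of Section 2.

For bounded sample sizes and $J\ge2$, detecting a small separation $\varepsilon$ takes order $d\min(J,d)/\varepsilon^4$ groups. This is achieved by restoring the chi-square weights and estimating them from all the groups together. For fixed small $\varepsilon$, the requirement jumps from $d^{2/3}$ to $d$ between one and two patterns. For $2\le J\le d$ it has the order of the number of parameters in the patterns.

Two questions remain open. One is the minimax separation in general when $n$ is unbounded and $k<Jd^2\log n$; Remark 2 shows that (2) can fail there. The other is whether a fast test attains (2) when both $n$ and $J$ are large.

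## 6 Appendix

Subsections 6.1–6.3 state the results, and Subsection 6.4 proves them. Throughout, $n\ge4$.

### 6.1 Power of the Euclidean tests

**Theorem 1.** *Let $n$ and $\gamma>0$ be fixed and let $k\to\infty$. Let $d\ge4$ and $\varepsilon\in(0,1/2]$, which may depend on $k$, satisfy $\varepsilon^4\le\gamma d^2/(kn^2)$. Then there are arrays in $\mathcal P_1$ with $\Delta=\varepsilon$ along which the power of each of Tests 1–3 of [1] has upper limit at most $\Phi(4\sqrt\gamma-z_{1-\alpha})$.*

### 6.2 Level and power of the weighted tests

**Lemma 1.** *The test (6) has level $\alpha$ at every array satisfying $H_0$. Its power is at least $1-\beta$ at every array with $\Delta^4\ge Cd\bar{\mathcal L}/(km^2)$.*

**Theorem 2.** *Suppose that $k\ge d$ and that the $k\times d$ matrix $(\mu_{rj})$ has rank at most $J$, as it does on $\mathcal P_J$. Then Test A has $\bar{\mathcal L}\le4\min(J,d)$. Hence its power is at least $1-\beta$ if $\Delta^4\ge Cd\min(J,d)/(kn^2)$.*

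The next lemma is the source of the expression (1).

**Lemma 2.** *If $\ell\ge2$, $J\ge2$ and $G$ has at most $J$ atoms, then $\mathcal L(G,b^G)\le CR(d,\ell,J)$.*

**Theorem 3.** *Suppose that $n\ge8$, $J\ge2$ and $k\ge Jd^2\log n$. At every array in $\mathcal P_J$, Test B has $\bar{\mathcal L}\le CR$. Hence its power is at least $1-\beta$ if $\Delta^4\ge CdR/(kn^2)$.*

### 6.3 The minimax separation

**Theorem 4.** *For all $k\ge1$, $d\ge2$ and $J\ge2$,*
$$
(\varepsilon^*)^4\ge c\,n^{-2}\min\{1,dR/k\}.
$$

**Corollary 1.** *Let $J\ge2$.*

*(a) If $k\ge Jd^2\log n$, then $(\varepsilon^*)^4\asymp dR/(kn^2)$.*

*(b) If $n$ is bounded, then $(\varepsilon^*)^4\asymp\min\{1,d\min(J,d)/k\}$ for all $k$.*

*(c) If $J$ is bounded and $k\ge d$, then $(\varepsilon^*)^4\asymp d/(kn^2)$ for all $n$.*

**Remark 1.** Suppose that the sample sizes are only comparable, as in [1], say all between $n$ and $C_0n$ with $C_0$ an integer. Since observations can be discarded, the minimax separation lies between its values for the common sizes $C_0n$ and $n$. Hence Corollary 1 still holds, with constants that also depend on $C_0$.

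**Remark 2.** Part (a) needs some condition on $k$. Take $d=n^2$ and $J=k=d^2$, so that $R\le5$. Since $J=k$, the class $\mathcal P_J$ contains every array, and Theorem 4 can be applied with $J$ arbitrarily large. This gives $(\varepsilon^*)^4\ge c\,d(1+n)/(kn^2)$, which exceeds the order in (2) as $n\to\infty$.

### 6.4 Proofs

**Proof of Theorem 1.** Let $d'=2\lfloor d/2\rfloor-2\ge d/3$. In every group, let both populations give probability $1/4$ to each of the first two categories. On the next $d'$ categories, let $\boldsymbol\pi_2$ have entries $1/(2d')$, and let $\boldsymbol\pi_1$ have entries $(1\pm2\varepsilon)/(2d')$ with alternating signs. Then $\Delta=\varepsilon$ and
$$
\|\boldsymbol\delta\|^2=\varepsilon^2/d'\le3\sqrt\gamma/(n\sqrt k)\to0 .
$$
The first two diagonal entries of $\Sigma_{\boldsymbol\pi_2}$ equal $3/16$, so
$$
\sigma^2:=\left\{\frac4{n(n-1)}+\frac4{n^2}\right\}\operatorname{tr}\Sigma_{\boldsymbol\pi_2}^2\ge\frac9{16n^2}.
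$$
The Frobenius norm of $\Sigma_{\boldsymbol\pi_1}-\Sigma_{\boldsymbol\pi_2}$ is at most $3\|\boldsymbol\delta\|$. Hence (4) equals $\sigma^2+o(1)$.

Each term (5) has mean $\frac14\operatorname{tr}(MM')$, where $M$ and $M'$ have the form $\Sigma_{\boldsymbol\pi}+\Sigma_{\boldsymbol\pi'}+(\boldsymbol\pi-\boldsymbol\pi')(\boldsymbol\pi-\boldsymbol\pi')^\top$ with $\boldsymbol\pi,\boldsymbol\pi'\in\{\boldsymbol\pi_1,\boldsymbol\pi_2\}$. This mean is $\operatorname{tr}\Sigma_{\boldsymbol\pi_2}^2+o(1)$. Each variance estimator is an average of $k$ bounded independent variables, so it equals $\sigma^2+o_P(1)$.

By Lyapunov's theorem, $(T_U-ET_U)/\sigma$ is asymptotically standard normal. Finally, $ET_U/\sigma=\sqrt k\|\boldsymbol\delta\|^2/\sigma\le4\sqrt\gamma$. $\Box$

**Proof of Lemma 1.** Condition on the weights. Under $H_0$, multiplying the vectors $\boldsymbol Y_{rs}$ by independent random signs changes neither their joint law nor $\widehat V$. With respect to these signs, $T$ has mean zero and variance $\widehat V$. Chebyshev's inequality gives the level.

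For the power, put
$$
S=\sum_{r,j}\frac{\delta_{rj}^2}{b_{rj}},\qquad V=\sum_{r,j}\frac{\mu_{rj}^2}{b_{rj}^2},\qquad K=\binom m2\ge\frac{m^2}4 .
$$
Then $ET=KS$, and the Cauchy–Schwarz inequality gives $S\ge\sum_r\|\boldsymbol\delta_r\|_1^2\ge k\Delta^2$.

Expanding $h_{r12}$ into four terms gives $Eh_{r12}^2\le16\sum_j\mu_{rj}^2/b_{rj}^2$. Moreover,
$$
\operatorname{var}\{E(h_{r12}\mid\boldsymbol Y_{r1})\}\le2\sum_j\frac{\mu_{rj}\delta_{rj}^2}{b_{rj}^2}\le2\sqrt V\sum_j\frac{\delta_{rj}^2}{b_{rj}}.
$$
The variance of $\sum_{s<s'}h_{rss'}$ is $K\operatorname{var}(h_{r12})+2K(m-2)\operatorname{var}\{E(h_{r12}\mid\boldsymbol Y_{r1})\}$. With $x=\sqrt V/(mS)$, it follows that
$$
\frac{E\widehat V}{(KS)^2}\le64x^2,\qquad\frac{\operatorname{var}(T)}{(KS)^2}\le64x^2+16x .
$$
The test rejects if $T>KS/2$ and $\widehat V\le\alpha(KS)^2/4$. Its conditional type II error is therefore at most $\beta/2$ once $x$ is smaller than a constant depending on $\alpha$ and $\beta$.

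By Markov's inequality, the weights satisfy $V\le2kd\bar{\mathcal L}/\beta$ with probability at least $1-\beta/2$. On this event $x^2\le2d\bar{\mathcal L}/(\beta km^2\Delta^4)\le2/(\beta C)$, and it suffices to take $C$ large. $\Box$

**Proof of Theorem 2.** Since $b_{rj}\ge1/(2d)$, we have $\bar{\mathcal L}\le4d$.

Let $\bar\mu_j=k^{-1}\sum_r\mu_{rj}$, and omit the categories with $\bar\mu_j=0$. As $N_j$ is a sum of independent indicators,
$$
E\frac1{N_j+1}=\int_0^1E(z^{N_j})\,dz\le\int_0^1e^{-k\bar\mu_j(1-z)}dz\le\frac1{k\bar\mu_j}.
$$
For $k\ge d$ we have $b_{rj}\ge(N_j+1)/(2k)$. Thus $E(b_{rj}^{-2})\le2d\,E(b_{rj}^{-1})\le4d/\bar\mu_j$, and
$$
\bar{\mathcal L}\le4\sum_{r,j}M_{rj}^2,\qquad M_{rj}=\mu_{rj}/\sqrt{k\bar\mu_j}.
$$
By Jensen's inequality, $\|M\boldsymbol x\|^2\le\sum_{r,j}\mu_{rj}x_j^2/(k\bar\mu_j)=\|\boldsymbol x\|^2$ for every $\boldsymbol x$. So $M$ has at most $J$ nonzero singular values, none greater than one, and $\bar{\mathcal L}\le4J$. Now apply Lemma 1. $\Box$

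**Proof of Lemma 2.** By Hölder's inequality, $(\sum_jv_j^{1/3})^3\le\sum_jv_j/b_j^2$ for every probability vector $\boldsymbol b$, with equality when $b_j\propto v_j^{1/3}$. Hence $\mathcal L(G,b^G)\le4\mathcal L(G,b)$ for every rule $b$. It is enough to find a suitable rule for each term of the minimum in (1). In this proof, $\boldsymbol\mu_t$ denotes an atom of $G$ and $\omega_t$ its mass.

*The first term.* Let $w_t=w_t(Z)$ be the posterior masses and put $A=\sum_j\sqrt{v_j}$. The rule $b_j=\sqrt{v_j}/A$ has risk at most $EA^2$. Define
$$
e_{stj}=(\sqrt{\mu_{sj}}-\sqrt{\mu_{tj}})^2,\qquad h_{st}=\sum_je_{stj}.
$$
For every $s$ we have $\mu_{tj}\le2\mu_{sj}+2e_{stj}$. Minkowski's inequality then gives
$$
\sqrt{v_j}=\Big(\sum_tw_t\mu_{tj}^2\Big)^{1/2}\le2\mu_{sj}+2\sum_t\sqrt{w_t}\,e_{stj}.
$$
Sum over $j$ and put $W=\sum_t\sqrt{w_t}$. By the Cauchy–Schwarz inequality,
$$
A^2\le8+8\Big(\sum_t\sqrt{w_t}\,h_{st}\Big)^2\le8+8W\sum_t\sqrt{w_t}\,h_{st}^2 .
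$$
Averaging over $s$ with weights $\sqrt{w_s}/W$ yields
$$
A^2\le8+8\sum_{s,t}\sqrt{w_sw_t}\,h_{st}^2 .
$$
By Bayes' formula,
$$
E\sqrt{w_sw_t}=\sqrt{\omega_s\omega_t}\Big(\sum_j\sqrt{\mu_{sj}\mu_{tj}}\Big)^\ell=\sqrt{\omega_s\omega_t}\,(1-h_{st}/2)^\ell .
$$
Since $h^2e^{-\ell h/2}\le3/\ell^2$ for $h\ge0$, and $(\sum_t\sqrt{\omega_t})^2\le J$, we conclude that $EA^2\le8+24J/\ell^2$.

*The other two terms.* Let $Z'$ consist of the first $\ell_1=\lfloor\ell/2\rfloor$ draws and put $\tilde{\boldsymbol\mu}=E(\boldsymbol\mu\mid Z')$. Let $\hat{\boldsymbol\mu}$ be the vector of relative frequencies of the remaining draws. Consider the rule $b_j=(\tilde\mu_j+\hat\mu_j+1/d)/3$, and put
$$
y_j=\frac{\mu_j}{\tilde\mu_j+1/d}\le d\mu_j,\qquad M=\frac{16d}\ell .
$$
Given $\boldsymbol\mu$ and $Z'$, Chernoff's bound shows that $\hat\mu_j<\mu_j/2$ with probability at most $e^{-\ell\mu_j/16}\le e^{-y_j/M}$. Therefore
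$$
E(\mu_j^2/b_j^2\mid\boldsymbol\mu,Z')\le36+9y_j^2e^{-y_j/M}.
$$
Using $y_j^2/d\le\mu_jy_j$ for the indices with $y_j>e^2$, we obtain
$$
\mathcal L(G,b)\le36+9e^4+9E\sum_{j:\,y_j>e^2}\mu_jy_je^{-y_j/M}.\tag{9}
$$
As $ye^{-y/M}\le M$, this is at most $C(1+d/\ell)$, which is the third term of (1).

For the second term we use
$$
ye^{-y/M}\le\frac{2M\log y}{\log(2+M)},\qquad y>e^2 .\tag{10}
$$
If $y^2\ge2+M$, this follows from $ye^{-y/M}\le M$. Otherwise $M>50$, and $y\le\sqrt{2+M}\le M/\log(2+M)$.

The Kullback–Leibler divergence can be written as
$$
\mathrm{KL}(\boldsymbol\mu,\tilde{\boldsymbol\mu})=\sum_j\{\mu_j\log(\mu_j/\tilde\mu_j)-\mu_j+\tilde\mu_j\}.
$$
Every summand is nonnegative, and one with $y_j>e^2$ is at least $\frac12\mu_j\log y_j$. So (9) and (10) give
$$
\mathcal L(G,b)\le C+\frac{36M}{\log(2+M)}\,E\,\mathrm{KL}(\boldsymbol\mu,\tilde{\boldsymbol\mu}).
$$
Write $Z=(X_1,\dots,X_\ell)$. The last expectation is the case $i=\ell_1$ of the conditional mutual information
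$$
I(\boldsymbol\mu;X_{i+1}\mid X_1,\dots,X_i)=H(X_{i+1}\mid X_1,\dots,X_i)-H(X_1\mid\boldsymbol\mu),
$$
where $H$ denotes entropy. By exchangeability, these quantities do not increase with $i$. By the chain rule, their sum over $0\le i\le\ell_1$ is at most $H(\boldsymbol\mu)\le\log J$. Hence $E\,\mathrm{KL}(\boldsymbol\mu,\tilde{\boldsymbol\mu})\le2\log J/\ell$, and
$$
\mathcal L(G,b)\le C\left\{1+\frac{d\log J}{\ell^2\log(2+d/\ell)}\right\}.\qquad\Box
$$

**Proof of Theorem 3.** Let $G$ be the empirical law of $\boldsymbol\mu_1,\dots,\boldsymbol\mu_k$. It has at most $J\le J_0$ atoms. Since the $Z_r$ are independent of $\hat b$, we have $\bar{\mathcal L}=E\mathcal L(G,\hat b)$.

We first show that $\mathcal B$ contains a good rule. For each atom $\boldsymbol\mu$, round the entries of $nd\boldsymbol\mu$ up to integers. Increase one of them until the total is $(n+1)d$, and normalize. The result $\boldsymbol\mu'$ satisfies $\mu_j\le(1+1/n)\mu_j'$.

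Likewise, round up $J_0$ times each mass $\omega$ of $G$, increase one of these numbers until the total is $2J_0$, and normalize. The new masses satisfy $\omega\le2\omega'$. We obtain a law $G'$ with at most $J$ atoms and $b^{G'}\in\mathcal B$.

For a fixed rule, the risk is linear in the masses. In each atom it is a homogeneous polynomial of degree $\ell+2\le n$ with nonnegative coefficients. By Lemma 2 and $n/8\le\ell\le n$,
$$
\mathcal L(G,b^{G'})\le2e\,\mathcal L(G',b^{G'})\le CR .\tag{11}
$$

Next, for $b\in\mathcal B$, the summands in (8) are independent and lie in $[0,4d]$, and $E\widehat{\mathcal L}(b)=\mathcal L(G,b)$. Any random variable $X$ with values in $[0,1]$ satisfies $Ee^{-X}\le e^{-EX/2}$. Hence
$$
E\exp\Big[\frac k{4d}\big\{\tfrac12\mathcal L(G,b)-\widehat{\mathcal L}(b)\big\}\Big]\le1 .
$$
Summing over $\mathcal B$ and applying Jensen's inequality gives
$$
E\max_{b\in\mathcal B}\big\{\tfrac12\mathcal L(G,b)-\widehat{\mathcal L}(b)\big\}\le\frac{4d\log|\mathcal B|}k .
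$$
Since $\widehat{\mathcal L}(\hat b)\le\widehat{\mathcal L}(b^{G'})$, it follows that
$$
\bar{\mathcal L}\le2\mathcal L(G,b^{G'})+8d\log|\mathcal B|/k .\tag{12}
$$
There are at most $\binom{(n+2)d}{d}\le\{e(n+2)\}^d$ choices for each atom, and at most $8^{J_0}$ choices of masses. Thus $\log|\mathcal B|\le CJ_0d\log n\le Ck/d$. The result follows from (11), (12) and Lemma 1. $\Box$

**Proof of Theorem 4.** Put $\eta=(1-\alpha-\beta)/4$.

*Step 1: parameters.* We choose positive integers $a$ and $B$, and a number $R_0$ with
$$
R/32\le R_0\le B .
$$
If $R\le8$, take $a=B=R_0=1$. We call this the *basic case*.

If $R>8$, then $d>7n$ and $J>7n^2$. In this case we take $R_0=aB/n^2$, where $a$ and $B$ satisfy
$$
a\le n,\qquad 2a\le B\le d/2,\qquad(14B/a)^a\le J .\tag{13}
$$
To find them, let $q=\log J/\log(2+d/n)$, so that $n^2(R-1)=\min\{J,dq,dn\}$.

- If $q\le3$, take $a=1$ and $B=\lfloor\min(J/14,d/2)\rfloor$. Then (13) holds and $B\ge\min(J,dq)/28$.
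- If $q>3$, take $a=\lfloor\min(q/3,n)\rfloor$ and $B=\lfloor d/2\rfloor$. Then $ad\ge n^2(R-1)/6\ge n^2$, so $14B/a\le7(d/n)^2\le(d/n)^3$. As $3a\le q$, this gives (13). Also $aB\ge n^2(R-1)/24$.

In both cases $R_0\ge(R-1)/28\ge R/32$, and $R_0\le B$ because $a\le n$.

Let $D=B\lfloor d/(2B)\rfloor$, so that $\max(B,d/4)\le D\le d/2$. For a constant $\gamma\in(0,1/8]$ to be chosen later, put
$$
L=2n,\qquad w=\frac1{4n},\qquad\theta^4=\frac\gamma{L^2}\min\Big\{1,\frac{DR_0}k\Big\}.
$$
Then
$$
L\theta^2\le1,\qquad kL^2\theta^4\le\gamma DR_0\le\gamma DB .\tag{14}
$$

*Step 2: two priors.* We use $2D$ of the categories, labelled $(j,y)$ with a *cell* $j\in\{1,\dots,D\}$ and a *sign* $y=\pm1$. Split the cells into $B$ blocks of equal size. For a set $H$ of blocks, write $j\in H$ if the block of $j$ belongs to $H$, and define the probability vector
$$
\nu_H(j)=\frac{1-|H|w}D+\frac{wB}D\,\mathbb 1(j\in H).
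$$
Independently, each group is a *decoy* with probability $\eta$ and is *active* otherwise. In the basic case all groups are active. An active group draws $H$ uniformly among the sets of $a-1$ blocks, and a decoy among the sets of $a$ blocks.

Under the null prior, $\pi_{1r}(j,y)=\pi_{2r}(j,y)=\nu_H(j)/2$ in every group.

Under the alternative prior, the decoys are unchanged. Independent uniform vectors $\xi_1,\dots,\xi_B\in\{\pm1\}^D$ are drawn once for the whole array. Each active group draws, independently and uniformly, an index $t\le B$ and a sign $\sigma$, and has
$$
\pi_{ir}(j,y)=\frac{\nu_H(j)}2\left\{1+(-1)^i\,\theta\sigma y\,\xi_{tj}\,\mathbb 1(j\notin H)\right\},\qquad i=1,2 .
$$

Both priors are supported on $\mathcal P_J$. In the basic case there are at most two patterns. Otherwise, by (13), their number is at most
$$
2B\binom B{a-1}+\binom Ba\le(4a+1)\binom Ba\le(14B/a)^a\le J .
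$$
An active group has $\|\boldsymbol\delta_r\|_1=2\theta\sum_{j\notin H}\nu_H(j)\ge\theta/2$. By Markov's inequality, at least half of the groups are active with probability at least $1-2\eta$. Hence, under the alternative prior,
$$
P(\Delta\ge\theta/4)\ge1-2\eta .\tag{15}
$$

*Step 3: the likelihood ratio.* Reverse the signs observed in population 1. A group then provides $L$ observations $(x_i,y_i)$, which are independent and identically distributed given its pattern. The vector of cells $x$ has the same law under both priors, whatever $\xi=(\xi_1,\dots,\xi_B)$ is. Under the null prior, the signs are independent, uniform and independent of $x$.

Let $S$ range over the nonempty subsets of $\{1,\dots,L\}$ of even size, and define
$$
\kappa_S(x)=P(\text{the group is active and }x_i\notin H\text{ for all }i\in S\mid x),
$$
$$
\Gamma_\xi(x_S)=\frac1B\sum_{t=1}^B\prod_{i\in S}\xi_{t,x_i}.
$$
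Given $\xi$, the groups are independent. Averaging over $\sigma$ removes the terms of odd order, so the likelihood ratio of one group is
$$
\Lambda_\xi=1+\sum_S\theta^{|S|}\kappa_S(x)\,\Gamma_\xi(x_S)\prod_{i\in S}y_i .
$$
Let $\xi'$ be an independent copy of $\xi$. The products $\prod_{i\in S}y_i$ are orthonormal under the null prior, so $E_0(\Lambda_\xi\Lambda_{\xi'})=1+\Psi$, where
$$
\Psi=\sum_S\theta^{2|S|}\sum_{u\in\{1,\dots,D\}^S}g_S(u)\,\Gamma_\xi(u)\Gamma_{\xi'}(u),\qquad g_S(u)=E\{\kappa_S(x)^2\,\mathbb 1(x_S=u)\}.
$$
The chi-square divergence between the two laws of the whole data set therefore satisfies
$$
1+\chi^2=E(1+\Psi)^k\le Ee^{k\Psi}.\tag{16}
$$

*Step 4: the effect of the decoys.* Since $\kappa_S\le1$, and $\nu_H(j)\le1/D$ for $j\notin H$,
$$
g_S(u)\le E\{\kappa_S(x)\mathbb 1(x_S=u)\}\le D^{-|S|}.\tag{17}
$$
For a repeated cell we claim the further bound
$$
g_S(j,j)\le\frac{C_1}{R_0}\,D^{-2},\qquad|S|=2,\qquad C_1=16e/\eta .\tag{18}
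$$
In the basic case this follows from (17).

Otherwise, fix $x$ with $x_S=(j,j)$. For a set $H$ of $a-1$ blocks with $j\notin H$, let $H^+$ be obtained by adding the block of $j$. The map $H\mapsto H^+$ is injective, and the prior probability of $H^+$ is at least $\eta a/B$ times that of $H$. Moreover, $\nu_{H^+}(j)\ge wB\,\nu_H(j)$, and $\nu_{H^+}\ge(1-2w)\nu_H$ at every cell. So the posterior odds of $H^+$ to $H$ are at least
$$
\frac{\eta a}B\,(wB)^2\,(1-1/L)^{L-2}\ge\frac{\eta aB}{16e\,n^2}=\frac{R_0}{C_1}.
$$
Summing over $H$ gives $\kappa_S(x)\le C_1/R_0$. Combined with the second inequality in (17), this proves (18).

*Step 5: reduction to random signs.* The quantity $\Psi$ is a polynomial with nonnegative coefficients in the independent signs $\xi_{tj}$ and $\xi'_{tj}$. Every monomial in these signs has mean 0 or 1. Expanding the exponential shows that $Ee^{k\Psi}$ is nondecreasing in each coefficient $g_S(u)$.

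We may therefore replace $g_S(u)$ by the bound (18) when $u=(j,j)$, and by the bound (17) otherwise. Put $\rho_{tt'}=\xi_t^\top\xi'_{t'}/D$, and note that $\Gamma_\xi(j,j)=1$. The replacement turns $\Psi$ into
$$
\widetilde\Psi=\binom L2\theta^4\left\{\frac{C_1}{R_0D}+\frac1{B^2}\sum_{t,t'}\Big(\rho_{tt'}^2-\frac1D\Big)\right\}+\sum_{l\ge2}\binom L{2l}\frac{\theta^{4l}}{B^2}\sum_{t,t'}\rho_{tt'}^{2l}.
$$
By (14), $\sum_{l\ge2}\binom L{2l}\theta^{4l}\le L^2\theta^4$. Using $|\rho_{tt'}|\le1$ and (14) again, we get
$$
k\widetilde\Psi\le C_1\gamma+\gamma'U_2+\gamma U_4,\tag{19}
$$
where $\gamma'=k\binom L2\theta^4/(DB)\le\gamma$ and
$$
U_2=\frac DB\sum_{t,t'}\Big(\rho_{tt'}^2-\frac1D\Big),\qquad U_4=\frac DB\sum_{t,t'}\rho_{tt'}^4 .
$$

*Step 6: exponential moments.* Let $\boldsymbol s$ be uniform on $\{\pm1\}^D$, let $\boldsymbol g$ be an independent standard normal vector, and let $Q$ be positive semidefinite with trace one. For $0\le\lambda<1/2$,
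$$
Ee^{\lambda\boldsymbol s^\top Q\boldsymbol s}=Ee^{\sqrt{2\lambda}\,\boldsymbol g^\top Q^{1/2}\boldsymbol s}\le Ee^{\lambda\boldsymbol g^\top Q\boldsymbol g}=\det(I-2\lambda Q)^{-1/2}.\tag{20}
$$
In particular, the mean $\rho$ of $D$ independent uniform signs satisfies
$$
Ee^{\lambda D\rho^2}\le(1-2\lambda)^{-1/2}.\tag{21}
$$

From now on let $0\le\lambda\le1/4$. Since $-\log(1-z)\le z+z^2$ on $[0,1/2]$, the right side of (20) is at most $\exp(\lambda+2\lambda^2\operatorname{tr}Q^2)$.

Take $Q=(BD)^{-1}\sum_t\xi_t\xi_t^\top$. Then
$$
U_2=\sum_{t'}\big(\xi_{t'}'^\top Q\xi'_{t'}-1\big),\qquad B\operatorname{tr}Q^2=1+\frac1B\sum_{t\ne u}\Big(\frac{\xi_t^\top\xi_u}D\Big)^2 .
$$
Integrate first over the independent vectors $\xi'_{t'}$, and then apply Jensen's inequality to the average over the pairs $t\ne u$. As $B\le D$, (21) gives
$$
Ee^{\lambda U_2}\le Ee^{2\lambda^2B\operatorname{tr}Q^2}\le e^{2\lambda^2}Ee^{2\lambda^2(B-1)\rho^2}\le\frac{e^{2\lambda^2}}{\sqrt{1-4\lambda^2}}.\tag{22}
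$$

For $U_4$, condition on $\xi$, use the independence over $t'$, and apply Jensen's inequality to the average over $t$. This gives $Ee^{\lambda U_4}\le(Ee^{\lambda D\rho^4})^B$. From $e^z\le1+ze^z$, $\rho^4\le\rho^2$ and (21) with parameter $1/3$,
$$
Ee^{\lambda D\rho^4}\le1+\frac\lambda D\,E\big\{(D\rho^2)^2e^{D\rho^2/4}\big\}\le1+\frac{C\lambda}D .
$$
Using $B\le D$ once more,
$$
Ee^{\lambda U_4}\le e^{C\lambda}.\tag{23}
$$

*Step 7: conclusion.* By (16), (19), the Cauchy–Schwarz inequality, (22) and (23),
$$
1+\chi^2\le e^{C_1\gamma}\big(Ee^{2\gamma'U_2}\,Ee^{2\gamma U_4}\big)^{1/2}\le e^{C\gamma}.
$$
Choose $\gamma$, depending only on $\eta$, so that $\chi^2\le\eta^2$. The two laws of the data are then within total variation distance $\eta$.

A test of level $\alpha$ on $\mathcal P_J$ therefore has average power at most $\alpha+\eta$ under the alternative prior. If it had power at least $1-\beta$ at all arrays of $\mathcal P_J$ with $\Delta\ge\theta/4$, then by (15) its average power would be at least $1-\beta-2\eta=\alpha+2\eta$. This contradiction shows that $\varepsilon^*\ge\theta/4$. The theorem follows because $DR_0\ge dR/128$. $\Box$

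**Proof of Corollary 1.** Put $K=\min(J,d)$. Since $K/\log K\le Cd/\log d$ and $\log(2+d/n)\le2\log d$, we have
$$
cK/n^2\le R\le K .
$$

In (a), $k\ge dR$, so Theorem 4 gives the lower bound. The upper bound is Theorem 3 for $n\ge8$, and Theorem 2 for $4\le n<8$.

In (b), $R\asymp K$. The lower bound is Theorem 4. The upper bound is Theorem 2 if $k\ge d$, and follows from $\varepsilon^*\le2$ if $k<d$.

Part (c) follows from Theorems 2 and 4, because $\min\{1,dR/k\}\ge d/k$ for $k\ge d$. $\Box$
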